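\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{The Exact Worst-Case Exponent of Fictitious Play,\\ with Polynomial Rates for Convex and Quantum Games}
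\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fictitious play is the classical rule for learning in zero-sum games, but its worst-case rate of convergence has not been determined. For $m\times n$ games the general upper bound on the duality gap after $t$ rounds is $O(t^{-1/(m+n-2)})$ and dates from 1958, while the slowest known runs have gap of order $t^{-1/\min\{m,n\}}$. We prove that the second exponent is the correct one: in every $m\times n$ game, under every tie-breaking rule, the gap is $O(t^{-1/\min\{m,n\}})$, with a constant that depends on the game. We then consider infinite strategy sets. For monotone games on an arbitrary compact convex subset of $\RR^d$ we obtain the rate $t^{-1/(9d)}$. For quantum zero-sum games between two $n$-level systems we obtain $t^{-1/(4n-4)}$. These two exponents are optimal up to universal constant factors.
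\end{abstract}

\section{Introduction}

In fictitious play each player repeatedly best responds to the average of the opponent's past moves \cite{brown}. The rule has no parameters and needs only a best response oracle. It is what happens when two players both follow the leader, and it underlies self-play methods in reinforcement learning \cite{heinrich} and Frank--Wolfe methods for saddle point problems \cite{gidel}.

Let $A\in\RR^{m\times n}$ be the payoff matrix of the row player, who maximizes. The players keep vectors of scores $u_t\in\RR^m$ and $w_t\in\RR^n$, initially zero, which evolve according to
\begin{align}
\label{eq:fp}
\begin{aligned}
i_t&\in\arg\max_i u_t(i), & u_{t+1}&=u_t+Ae_{j_t},\\
j_t&\in\arg\max_j w_t(j), & w_{t+1}&=w_t-A^\top e_{i_t}.
\end{aligned}
\end{align}
If $x_t$ and $y_t$ are the empirical distributions of the first $t$ moves, their duality gap is
\begin{align}
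\label{eq:gap}
\gap_t:=\max_i(Ay_t)_i-\min_j(A^\top x_t)_j=\frac{\Phi_t}{t},\qquad\text{where }\ \Phi_t:=\max_i u_t(i)+\max_j w_t(j).
\end{align}

Robinson \cite{robinson} proved that $\gap_t\to0$, and Shapiro \cite{shapiro} derived the rate $O(t^{-1/(m+n-2)})$ from her argument. Karlin \cite{karlin} conjectured that the true rate is $O(t^{-1/2})$. Daskalakis and Pan \cite{dp} refuted this with a run on the $n\times n$ identity matrix whose gap is of order $t^{-1/n}$. Hence, for square games, the number of rounds needed to bring the gap permanently below $\varepsilon$ was known to lie between $\varepsilon^{-n}$ and $\varepsilon^{-(2n-2)}$. When one player has many more strategies than the other, the two bounds are much further apart.

Robinson's argument removes one strategy at a time, and each removal costs a factor $1/\varepsilon$. The next example shows where this accounting is wasteful.

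\begin{example}
\label{ex:identity}
Let $A$ be the $n\times n$ identity matrix. Uniform play keeps all the scores of each player level, so all $2n$ strategies can stay in contention for a long time. Now suppose that row $n$ has fallen far behind. While this row is not played, the score of column $n$ is constant and the sum of the other column scores drops by one in every round. Therefore, the remaining $2n-1$ strategies cannot stay level, and a second strategy falls behind at a linear rate. Its removal should cost a constant factor, not a factor $1/\varepsilon$. \hfill$\square$
\end{example}

Call a subgame \emph{balanced} if each player has a mixed strategy in it that makes the opponent indifferent. Our analysis rests on three facts:
\begin{itemize}
\item In a subgame that is not balanced, a strategy drops out at no cost in the exponent.
\item In a balanced subgame, the growth of $\Phi_t$ permanently rules out \emph{every} balanced subgame of the same rank. Hence, each factor $1/\varepsilon$ buys a drop in rank.
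\item When no balanced subgame of positive rank remains, $\Phi_t$ grows by a bounded amount.
\end{itemize}

When the strategy sets are infinite there are no strategies to count. We show that volume can serve as a substitute on any convex set, and that eigenvalues give a much better substitute when the strategies are quantum states.

\begin{thm*}[Informal]
As $\varepsilon\to0$, the worst-case number of rounds after which the gap of fictitious play stays below $\varepsilon$ scales as
\begin{align*}
\varepsilon^{-\min\{m,n\}}&\quad\text{in $m\times n$ matrix games,}\\
\varepsilon^{-\Theta(d)}&\quad\text{in monotone games on $d$-dimensional convex sets,}\\
\varepsilon^{-\Theta(n)}&\quad\text{in quantum games between two $n$-level systems.}
\end{align*}
\end{thm*}

The three upper bounds are our contribution. The three lower bounds all come from the example of Daskalakis and Pan.

Section~\ref{sec:assumptions} describes the classes of games and Section~\ref{sec:main} states the results. Section~\ref{sec:general} collects elementary properties of the scores. We prove the result for matrix games in Section~\ref{sec:proof} and the other two in the appendices. Sections~\ref{sec:related} and~\ref{sec:open} cover earlier work and the questions that remain.

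\textbf{Notation:} For a vector $v$ we write $\max v$ for its largest entry, and $\osc(v)=\max_iv_i-\min_iv_i$. The all-ones vector is $\one$, and $\Delta_I$ is the set of probability vectors supported on $I$. For matrices, $\|\cdot\|$ is the operator norm. Logarithms are natural, $a_+=\max\{a,0\}$, and $c_1,c_2$ are universal constants. An interval of rounds $[a,b)$ is the set $\{a,\ldots,b-1\}$, and its \emph{gain} is $\Phi_b-\Phi_a$.

\section{Assumptions}
\label{sec:assumptions}

We assume nothing about tie-breaking. An adversary may choose among the best responses in every round. For matrix games we only fix the scale.

\begin{assumption}
\label{as:matrix}
The entries of $A$ lie in $[-1,1]$.
\end{assumption}

A \emph{subgame} $S=(I,J)$ consists of a nonempty set of rows and a nonempty set of columns, which we call its strategies. Its matrix is $A_S$, its size is $|S|=|I|+|J|$, and $S'\subseteq S$ means $I'\subseteq I$ and $J'\subseteq J$.

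\begin{definition}
A pair $(p,q)\in\Delta_I\times\Delta_J$ \emph{balances} $S$ if $A_Sq$ and $A_S^\top p$ are constant vectors. Both constants are then equal to $p^\top A_Sq$. We say that $S$ is \emph{balanced} if such a pair exists.

The \emph{interaction rank} $r(S)$ is the rank of the bilinear form $\xi^\top A_S\zeta$ restricted to vectors $\xi\in\RR^I$ and $\zeta\in\RR^J$ whose entries sum to zero. Finally,
\[
k(S):=\max\{r(S'):\ S'\subseteq S\text{ is balanced}\}.
\]
\end{definition}

Every $1\times1$ subgame is balanced, so $k(S)$ is well defined. Both $r$ and $k$ are monotone under inclusion. Writing $k(A)$ for the value of $k$ on the whole game, we have
\begin{align}
\label{eq:kbound}
k(A)\le\min\{m-1,\ n-1,\ \rank A\}.
\end{align}
The constant in our bound depends on how close an unbalanced subgame comes to being balanced. We let $\gamma$ be the largest number in $(0,1]$ such that every unbalanced subgame $S=(I,J)$ satisfies
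\begin{align}
\label{eq:gamma}
\osc(A_Sq)+\osc(A_S^\top p)\ge\gamma\qquad\text{for all }(p,q)\in\Delta_I\times\Delta_J.
\end{align}
Such a number exists for every game, because the simplices are compact and there are finitely many subgames.

Our second class consists of games on a compact convex set $K\subset\RR^d$ of strategy profiles, described by the map $F:K\to\RR^d$ that lists the gradients of the players' losses. The gap of a profile is $\gap(z)=\max_{s\in K}\ip{F(z)}{z-s}$. For a smooth convex-concave saddle point problem this is an upper bound on the duality gap, and for a bilinear problem the two are equal.

\begin{assumption}
\label{as:monotone}
There is a constant $B>0$ such that, for all $z,z',s,s'\in K$ and $\lambda\in[0,1]$,
\begin{gather*}
\ip{F(z')-F(z)}{z'-z}\ge0,\qquad |\ip{F(z)}{s-s'}|\le B,\\
|\ip{F(z+\lambda(z'-z))-F(z)}{s-s'}|\le\lambda B.
\end{gather*}
\end{assumption}

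Every monotone $L$-Lipschitz map satisfies this assumption with $B=D\sup_K\|F\|_2+LD^2$, where $D$ is the diameter of $K$. There is no condition on the boundary of $K$.

\begin{example}[Games of low rank]
\label{ex:rank}
Suppose that the payoff is $\ip{x}{y}\in[-1,1]$, where $x$ and $y$ range over compact subsets $X$ and $Y$ of $\RR^r$. This includes all matrix games of rank $r$, of any size, and games with polynomial payoffs. Take $K=\conv X\times\conv Y$ and $F(x,y)=(-y,x)$. Then Assumption~\ref{as:monotone} holds with $d=2r$ and $B=8$. \hfill$\square$
\end{example}

In our last class the strategies are density matrices. Let $\mathcal D_n$ be the set of Hermitian positive semidefinite $n\times n$ matrices of trace one.

\begin{assumption}
\label{as:quantum}
We have $K=\mathcal D_m\times\mathcal D_n$ with $m,n\ge2$. The payoff of the first player is $f(\rho,\sigma)=\tr(U(\rho\otimes\sigma))$, where $U$ is Hermitian and $\|U\|\le1$. Accordingly, $F=(-\nabla_\rho f,\nabla_\sigma f)$.
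\end{assumption}

These games are bilinear, so they also satisfy Assumption~\ref{as:monotone}. A best response is any state supported on the top eigenspace of the player's cumulative payoff matrix.

\section{Main Results}
\label{sec:main}

Algorithm~\ref{alg:fp} states fictitious play for a general set $K$. For a matrix game, with best responses taken to be pure, it is the recursion \eqref{eq:fp}.

\begin{algorithm}[h]
\caption{Fictitious play}
\label{alg:fp}
\begin{algorithmic}[1]
\Require The set $K$, the map $F$, and any $z_0\in K$.
\For{$t=0,1,2,\ldots$}
\State \textbf{Score:} let $\ell_t(s)=t\,\ip{F(z_t)}{z_t-s}$.
\State \textbf{Respond:} choose any $s_t\in\arg\max_{s\in K}\ell_t(s)$.
\State \textbf{Average:} set $z_{t+1}=(tz_t+s_t)/(t+1)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:main}
Suppose that $A\in\RR^{m\times n}$ satisfies Assumption~\ref{as:matrix} and let $C_A=(200/\gamma)^{m+n}$. Then, for every way of breaking ties and every $t\ge1$, fictitious play satisfies
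\[
\gap_t\le C_A\,t^{-1/(k(A)+1)}\le C_A\,t^{-1/\min\{m,n\}}.
\]
\end{thm}

The constant depends on the game, whereas the constant in Shapiro's bound depends only on $m$ and $n$. Theorem~\ref{thm:main} therefore concerns the rate in a fixed game as $t$ grows. This is also the setting of the lower bound.

\subsection{Optimality and consequences}

We use the following result of Daskalakis and Pan \cite{dp}: for every $N\ge2$ there is a sequence of moves obeying \eqref{eq:fp} on the $N\times N$ identity matrix, from zero scores, for which
\begin{align}
\label{eq:dp}
\limsup_{t\to\infty}\ t^{1/N}\gap_t>0.
\end{align}
Duplicating a row or a column changes neither the validity of this sequence nor its gap. Taking $N=\min\{m,n\}$ gives the next statement.

\begin{cor}
Let $m,n\ge2$. The largest $\beta$ such that $\gap_t=O(t^{-\beta})$ for every $m\times n$ game and every way of breaking ties is $\beta=1/\min\{m,n\}$.
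\end{cor}

By \eqref{eq:kbound}, Karlin's rate $t^{-1/2}$ does hold whenever one player has two strategies or $A$ has rank one. More generally, slow convergence requires a complicated equilibrium.

\begin{cor}
\label{cor:support}
If $A$ has a unique equilibrium, and one player uses at most $N$ strategies in it, then $\gap_t=O(t^{-1/N})$.
\end{cor}

\subsection{Infinite strategy sets}

\begin{thm}
\label{thm:convex}
Under Assumption~\ref{as:monotone}, Algorithm~\ref{alg:fp} satisfies $\gap(z_t)\le c_1Bd^2\,t^{-1/(9d)}$ for all $t\ge1$.
\end{thm}

Algorithm~\ref{alg:fp} is the Frank--Wolfe method with step size $1/(t+1)$. Hence, Theorem~\ref{thm:convex} gives a polynomial rate for that method on every Lipschitz monotone variational inequality over a compact convex set. By Example~\ref{ex:rank}, it also bounds the gap in every matrix game of rank $r\ge1$ by $32c_1r^2t^{-1/(18r)}$, with no dependence on $\gamma$, $m$, or $n$. The exponent cannot exceed $1/(\lfloor d/2\rfloor+1)$ for $d\ge2$, because the profiles of the game in \eqref{eq:dp} form a set of dimension $2N-2$.

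In a quantum game $K$ has dimension $m^2+n^2-2$. The exponent is governed by a much smaller quantity.

\begin{thm}
\label{thm:quantum}
Under Assumption~\ref{as:quantum}, Algorithm~\ref{alg:fp} satisfies $\gap(z_t)\le50(m+n)\,t^{-1/(2(m+n-2))}$ for all $t\ge1$.
\end{thm}

A matrix game is a quantum game with diagonal $U$, and its sequences of best responses remain valid there with the same gaps. Therefore, when $m=n$, the optimal exponent lies between $1/(4n-4)$ and $1/n$. Theorems~\ref{thm:convex} and~\ref{thm:quantum} are proved in Appendices~\ref{app:convex} and~\ref{app:quantum}.

\section{General Guarantees on the Scores}
\label{sec:general}

As in Robinson's proof, we must allow the scores to start anywhere. A \emph{run} of a subgame $S=(I,J)$ is an infinite sequence obeying \eqref{eq:fp} for the matrix $A_S$, with arbitrary $u_0\in\RR^I$ and $w_0\in\RR^J$. We define
\[
G_S(T):=\sup\{\Phi_T-\Phi_0:\text{ runs of }S\}.
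\]
The \emph{deficit} of row $i$ at time $t$ is $\max u_t-u_t(i)$, and that of column $j$ is $\max w_t-w_t(j)$.

\begin{prop}
\label{prop:basic}
Under Assumption~\ref{as:matrix}, every run has the following properties.
\begin{enumerate}
\item[(a)] $A_{i_{t+1}j_t}\ge A_{i_tj_t}\ge A_{i_tj_{t+1}}$ and $0\le\Phi_{t+1}-\Phi_t\le A_{i_{t+1}j_t}-A_{i_tj_{t+1}}\le2$.
\item[(b)] A strategy whose deficit at time $t$ is at least $\delta>0$ is not played during $[t,t+\lceil\delta/2\rceil)$.
\item[(c)] If an interval has length at most $T$ and only strategies of a subgame $S'$ are played during it, then its gain is at most $G_{S'}(T)+2$.
\end{enumerate}
\end{prop}

\begin{proof}
Since $i_t$ maximizes $u_t$ and $i_{t+1}$ maximizes $u_{t+1}$, and likewise for the columns, we have
\begin{align*}
A_{i_tj_t}&\le\max u_{t+1}-\max u_t\le A_{i_{t+1}j_t},\\
-A_{i_tj_t}&\le\max w_{t+1}-\max w_t\le-A_{i_tj_{t+1}}.
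\end{align*}
This proves (a). It also shows that a deficit changes by at most $2$ per round, which gives (b).

For (c), let the interval be $[a,b)$ and discard the coordinates outside $S'$. What remains is the beginning of a run of $S'$. It has the same value of $\Phi$ at times $a,\ldots,b-1$, because at these times both maxima are attained in $S'$. By (a), the function $G_{S'}$ is nondecreasing and the last round gains at most $2$.
\end{proof}

For Algorithm~\ref{alg:fp} we set $\Phi_t=\max_{s\in K}\ell_t(s)=t\gap(z_t)$, in agreement with \eqref{eq:gap}. The next proposition is the only place where monotonicity is used.

\begin{prop}
\label{prop:affine}
Under Assumption~\ref{as:monotone}, the affine functions $\ell_t$ have the following properties.
\begin{enumerate}
\item[(a)] $|\ell_{t+1}(s)-\ell_t(s)|\le2B$ for all $s\in K$.
\item[(b)] If $a<b$ and $\bar s$ is the average of $s_a,\ldots,s_{b-1}$, then $\ell_b(\bar s)\le\ell_a(\bar s)$.
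\end{enumerate}
\end{prop}

\begin{proof}
Since $(t+1)(z_{t+1}-s)=t(z_t-s)+(s_t-s)$, we have
\[
\ell_{t+1}(s)-\ell_t(s)=t\,\ip{F(z_{t+1})-F(z_t)}{z_t-s}+\ip{F(z_{t+1})}{s_t-s}.
\]
Assumption~\ref{as:monotone} with $\lambda=1/(t+1)$ bounds each term by $B$ in absolute value.

For (b), the identity $bz_b=az_a+(b-a)\bar s$ gives $b(z_b-\bar s)=a(z_a-\bar s)$ and $z_a-\bar s=-\frac{b}{b-a}(z_b-z_a)$. Hence,
\[
\ell_b(\bar s)-\ell_a(\bar s)=-\frac{ab}{b-a}\ip{F(z_b)-F(z_a)}{z_b-z_a}\le0.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We show by induction on $|S|$ that every subgame satisfies
\begin{align}
\label{eq:claim}
G_S(T)\le(200/\gamma)^{|S|}\,T^{k(S)/(k(S)+1)}\qquad\text{for all }T\ge1.
\end{align}
The theorem follows by applying \eqref{eq:claim} to the whole game and using \eqref{eq:gap} and \eqref{eq:kbound}.

Fix $S=(I,J)$ and write $k=k(S)$, $\alpha=k/(k+1)$, and $C=(200/\gamma)^{|S|-1}$. Suppose that an interval of a run of $S$ has length at most $\tau\ge1$, and that the strategies played during it form a proper subgame $S'$. By Proposition~\ref{prop:basic}(c) and the induction hypothesis,
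\begin{align}
\label{eq:block}
\text{the gain of the interval is at most }\ 2C\,\tau^{k(S')/(k(S')+1)}.
\end{align}
We distinguish three cases:
\begin{itemize}
\item When $k=0$, we show directly that $G_S(T)\le2|I||J|$. This case includes the base of the induction.
\item When $k\ge1$ and $S$ is not balanced, we cover a run by intervals to which \eqref{eq:block} applies, using a bounded number of them at each dyadic scale.
\item When $k\ge1$ and $S$ is balanced, we cover the relevant part of a run by intervals to which \eqref{eq:block} applies with $k(S')\le k-1$.
\end{itemize}

\subsection*{Part 1 of the proof of Theorem~\ref{thm:main}.}

Suppose that $k=0$. Consider the directed graph on $I\times J$ whose arcs are the weak improvements of a single player:
\[
(i,j)\to(i',j)\ \text{ if }A_{i'j}\ge A_{ij},\qquad (i,j)\to(i,j')\ \text{ if }A_{ij'}\le A_{ij}.
\]
Loops are included. We need the following fact, which is proved in Appendix~\ref{app:cycle}.

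\begin{prop}
\label{prop:cycle}
If $k(S)=0$, then the payoff $A_{ij}$ is constant along every closed walk in this graph.
\end{prop}

Fix a round $t$ and write $h=A_{i_{t+1}j_t}$, $l=A_{i_tj_{t+1}}$, and $g=A_{i_{t+1}j_{t+1}}$. By Proposition~\ref{prop:basic}(a) we have $h\ge A_{i_tj_t}\ge l$. Therefore,
\begin{align*}
(i_t,j_t)\to(i_{t+1},j_t)\to(i_{t+1},j_{t+1})&\quad\text{is a walk if }g\le h,\\
(i_t,j_t)\to(i_t,j_{t+1})\to(i_{t+1},j_{t+1})&\quad\text{is a walk if }g\ge l.
\end{align*}
At least one of the two conditions holds, so the successive moves of the run lie on a walk.

If $\Phi_{t+1}>\Phi_t$, then $h>l$ by Proposition~\ref{prop:basic}(a). Hence $g<h$ or $g>l$, and the payoff is not constant along the corresponding walk. Proposition~\ref{prop:cycle} then implies that the pair $(i_t,j_t)$ is never played again. It follows that at most $|I||J|$ rounds have positive gain. Thus $G_S(T)\le2|I||J|$, which implies \eqref{eq:claim}.

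\subsection*{Part 2 of the proof of Theorem~\ref{thm:main}.}

Suppose that $k\ge1$ and that $S$ is not balanced. Fix a run and let $R_t=\osc(u_t)+\osc(w_t)$. For $a<b$, let $p$ and $q$ be the empirical distributions of the moves in $[a,b)$. Then $u_b-u_a=(b-a)A_Sq$ and $w_b-w_a=-(b-a)A_S^\top p$. Since $\osc$ is a seminorm, \eqref{eq:gamma} gives
\[
\gamma(b-a)\le R_a+R_b.
\]
Let $t_\star$ minimize $R_t$ over $\{0,\ldots,T\}$. Then $R_t\ge\gamma|t-t_\star|/2$ for all $t\le T$. Hence, at time $t$ some strategy has deficit at least $\gamma|t-t_\star|/4$.

Fix an integer $h\ge0$ with $2^h\le T$. The rounds $t<T$ with $2^h\le|t-t_\star|<2^{h+1}$ form at most two intervals, each of length at most $2^h$. Cut each of them into at most $\lceil8/\gamma\rceil\le9/\gamma$ blocks of length at most $\lceil\gamma2^h/8\rceil\le2^h$.

At the start of each block some strategy has deficit at least $\gamma2^h/4$. By Proposition~\ref{prop:basic}(b), this strategy is not played during the block. Therefore, \eqref{eq:block} applies, and since $k(S')\le k$ the block gains at most $2C\,2^{h\alpha}$. The only round not covered is $t_\star$, which gains at most $2$. Because $\alpha\ge1/2$, we have $\sum_{2^h\le T}2^{h\alpha}\le4T^\alpha$. We conclude that
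\[
\Phi_T-\Phi_0\le2+\frac{18}{\gamma}\cdot2C\cdot4T^\alpha\le\frac{200}{\gamma}\,C\,T^\alpha,
\]
which is \eqref{eq:claim}.

\subsection*{Part 3 of the proof of Theorem~\ref{thm:main}.}

Suppose that $k\ge1$ and that $S$ is balanced, so that $k=r(S)$. The main step is the following observation.

\begin{lemma}
\label{lem:extend}
Let $S$ be balanced and let $S'=(I',J')\subseteq S$ satisfy $r(S')=r(S)$. Then every pair $(p',q')$ that balances $S'$ also balances $S$.
\end{lemma}

\begin{proof}
Let $(p,q)$ balance $S$, let $v=p^\top A_Sq$, and let $H=A_S-v\one\one^\top$. Then $Hq=0$ and $H^\top p=0$. Every vector in $\RR^I$ is the sum of a multiple of $p$ and a vector whose entries sum to zero, and the same holds in $\RR^J$ with $q$. The forms defined by $H$ and $A_S$ agree on vectors whose entries sum to zero. Hence $\rank H=r(S)$.

Let $Z\subseteq\RR^I$ be the space of vectors that are supported on $I'$ and sum to zero. The subspace $H^\top Z$ of the row space of $H$ has dimension at least $r(S')=\rank H$, so it is the whole row space. The vector $Hq'$ is constant on $I'$, which means that $q'$ is orthogonal to $H^\top Z$. Therefore $Hq'=0$, that is, $A_Sq'=v\one$. Exchanging the roles of rows and columns gives $A_S^\top p'=v\one$.
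\end{proof}

Fix a run. Let $S'\subseteq S$ be any balanced subgame with $r(S')=k$, and let $(p',q')$ balance it. By Lemma~\ref{lem:extend}, in every round $\ip{p'}{u_t}$ increases by $v$ and $\ip{q'}{w_t}$ decreases by $v$, whichever strategies of $S$ are played. Therefore,
\begin{align}
\label{eq:conserved}
\big(\max u_t-\ip{p'}{u_t}\big)+\big(\max w_t-\ip{q'}{w_t}\big)=\Phi_t-\ip{p'}{u_0}-\ip{q'}{w_0}\ge\Phi_t-\Phi_0.
\end{align}
Each of the two terms on the left is an average of deficits of strategies of $S'$. Hence, at every time $t$, each balanced subgame of interaction rank $k$ contains a strategy with deficit at least $(\Phi_t-\Phi_0)/2$.

Let $E=\Phi_T-\Phi_0$. We have $E\le2T$, and we may assume $E\ge8$ since otherwise \eqref{eq:claim} is clear for this run. Let $t_1$ be the first time at which $\Phi_t-\Phi_0\ge E/2$. The gain of $[t_1,T)$ is at least $E/2-2\ge E/4$. Cut this interval into at most $8T/E+1\le10T/E$ blocks of length at most $\lceil E/8\rceil\le E$.

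Since $\Phi_t$ is nondecreasing, at the start of each block every balanced subgame of interaction rank $k$ contains a strategy with deficit at least $E/4$. By Proposition~\ref{prop:basic}(b), that strategy is not played during the block. Therefore, the strategies played during the block form a subgame $S''$ with $k(S'')\le k-1$. In particular, $S''$ is proper. By \eqref{eq:block}, the block gains at most $2CE^{(k-1)/k}$.Summing over the blocks yields
\[
\frac E4\le\frac{10T}{E}\cdot2CE^{(k-1)/k},\qquad\text{that is,}\qquad E^{(k+1)/k}\le80\,CT.
\]
Hence $E\le80\,C\,T^\alpha$. This proves \eqref{eq:claim} and completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\begin{proof}[Proof of Corollary~\ref{cor:support}]
Every matrix game has an equilibrium in which each strategy outside the support is strictly worse than a best response \cite{goldman}. The unique equilibrium must be of this kind. Let $S$ be the subgame formed by its supports.

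Since $\gap_t\to0$, the pair $(x_t,y_t)$ converges to the equilibrium. Hence, only strategies of $S$ are played from some time $t_0$ on. Proposition~\ref{prop:basic}(c) gives $\Phi_t\le\Phi_{t_0}+G_S(t)+2$. The claim follows from \eqref{eq:claim}, because $k(S)\le N-1$.
\end{proof}

\section{Related Work}
\label{sec:related}

The closest earlier results are those of Robinson \cite{robinson}, Shapiro \cite{shapiro}, and Daskalakis and Pan \cite{dp}. All three of our proofs keep Robinson's overall scheme, in which time is cut into blocks and a strategy that is far behind can be ignored within a block. They differ from it in how progress is measured. We know of no earlier improvement of Shapiro's exponent that applies to all matrix games.

Much recent work concerns the role of ties. Abernethy, Lai, and Wibisono \cite{alw21} established Karlin's rate for diagonal matrices under lexicographic tie-breaking, and Lazarsfeld, Piliouras, Sim, and Wibisono \cite{lpsw} established it for a family of rock-paper-scissors games. In the other direction, Wang \cite{wang} found a game with a gap of order $t^{-1/3}$ that does not rely on adversarial tie-breaking. Abernethy, Lazarsfeld, and Wibisono \cite{alw26} constructed further games with arbitrarily slow polynomial convergence. Theorem~\ref{thm:main} constrains all such constructions: a gap of order $t^{-1/N}$ requires a balanced subgame of interaction rank at least $N-1$.

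Part 1 of our proof draws on two classical ideas. The observation that fictitious play follows improvement paths is due to Monderer and Sela \cite{monderer}. Proposition~\ref{prop:cycle} is in the spirit of Shapley's theorem \cite{shapley} that a matrix has a saddle point if all its $2\times2$ submatrices do.

For continuous zero-sum games, convergence was proved by Danskin \cite{danskin}. In continuous time the gap decays like $1/t$ \cite{harris,hofbauer}, which yields convergence of the discrete process but not a comparable rate. Hammond \cite{hammond} proposed Algorithm~\ref{alg:fp} for variational inequalities. Gidel, Jebara, and Lacoste-Julien \cite{gidel} obtained rates for related methods under strong convexity assumptions on the payoff or on the strategy sets, and Hough \cite{hough} proved asymptotic convergence for smooth monotone maps. As far as we know, Theorem~\ref{thm:convex} is the first polynomial rate on arbitrary convex sets.

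Quantum zero-sum games are usually solved with regularized methods such as matrix multiplicative weights \cite{jain}. These converge faster than fictitious play in the worst case, but they need more than a best response oracle. The proof of Theorem~\ref{thm:quantum} uses the dichotomy that the extreme eigenvalues are either bunched together or shielded from the others by a gap. Mania, Jordan, and Recht \cite{mania} used this technique to control the smallest eigenvalue of a matrix under rank-one updates. Our updates have arbitrary rank and sign, so we use an operator inequality where they use the secular equation.

\section{Discussion and Open Problems}
\label{sec:open}

We determined the worst-case exponent of fictitious play for matrix games of every size. For monotone games, and for quantum games between systems of equal size, we determined it only up to a constant factor. Several questions remain:
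\begin{itemize}
\item The constant in Theorem~\ref{thm:main} depends on $\gamma$, which enters only in Part 2 of the proof. Does the exponent $1/\min\{m,n\}$ hold with a constant that depends on $m$ and $n$ alone?
\item The matching lower bound breaks ties adversarially. What is the exact exponent for $n\times n$ games when ties are broken lexicographically?
\item For $d\ge2$, the exponent for $d$-dimensional convex sets lies between $1/(9d)$ and $1/(\lfloor d/2\rfloor+1)$. Can a curved boundary make fictitious play polynomially slower than it is in any matrix game of the same dimension?
\item Are quantum games slower than classical games with the same $m$ and $n$? When only one system is small, Theorem~\ref{thm:convex} and Example~\ref{ex:rank} give an exponent of order $1/\min\{m,n\}^2$. Can the square be removed?
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem{alw21} J.~Abernethy, K.~A. Lai, and A.~Wibisono. Fast convergence of fictitious play for diagonal payoff matrices. In \emph{Symposium on Discrete Algorithms}, 2021.

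\bibitem{alw26} J.~Abernethy, J.~Lazarsfeld, and A.~Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.

\bibitem{brown} G.~W. Brown. Iterative solution of games by fictitious play. In \emph{Activity Analysis of Production and Allocation}. Wiley, 1951.

\bibitem{danskin} J.~M. Danskin. Fictitious play for continuous games revisited. \emph{International Journal of Game Theory}, 10, 1981.

\bibitem{dp} C.~Daskalakis and Q.~Pan. A counter-example to Karlin's strong conjecture for fictitious play. In \emph{Symposium on Foundations of Computer Science}, 2014.

\bibitem{gidel} G.~Gidel, T.~Jebara, and S.~Lacoste-Julien. Frank--Wolfe algorithms for saddle point problems. In \emph{Artificial Intelligence and Statistics}, 2017.

\bibitem{goldman} A.~J. Goldman and A.~W. Tucker. Theory of linear programming. In \emph{Linear Inequalities and Related Systems}. Princeton University Press, 1956.

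\bibitem{hammond} J.~H. Hammond. \emph{Solving Asymmetric Variational Inequality Problems and Systems of Equations with Generalized Nonlinear Programming Algorithms}. PhD thesis, MIT, 1984.

\bibitem{harris} C.~Harris. On the rate of convergence of continuous-time fictitious play. \emph{Games and Economic Behavior}, 22, 1998.

\bibitem{heinrich} J.~Heinrich, M.~Lanctot, and D.~Silver. Fictitious self-play in extensive-form games. In \emph{International Conference on Machine Learning}, 2015.

\bibitem{hofbauer} J.~Hofbauer and S.~Sorin. Best response dynamics for continuous zero-sum games. \emph{Discrete and Continuous Dynamical Systems B}, 6, 2006.

\bibitem{hough} M.~Hough. Asymptotic convergence of the Frank--Wolfe algorithm for monotone variational inequalities. arXiv preprint, 2025.

\bibitem{jain} R.~Jain and J.~Watrous. Parallel approximation of non-interactive zero-sum quantum games. In \emph{Conference on Computational Complexity}, 2009.

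\bibitem{karlin} S.~Karlin. \emph{Mathematical Methods and Theory in Games, Programming, and Economics}. Addison-Wesley, 1959.

\bibitem{lpsw} J.~Lazarsfeld, G.~Piliouras, R.~Sim, and A.~Wibisono. Fast and furious symmetric learning in zero-sum games: Gradient descent as fictitious play. In \emph{Conference on Learning Theory}, 2025.

\bibitem{mania} H.~Mania, M.~I. Jordan, and B.~Recht. Active learning for nonlinear system identification with guarantees. arXiv preprint, 2020.

\bibitem{monderer} D.~Monderer and A.~Sela. Fictitious play and no-cycling conditions. Working paper, 1997.

\bibitem{robinson} J.~Robinson. An iterative method of solving a game. \emph{Annals of Mathematics}, 54, 1951.

\bibitem{shapiro} H.~N. Shapiro. Note on a computation method in the theory of games. \emph{Communications on Pure and Applied Mathematics}, 11, 1958.

\bibitem{shapley} L.~S. Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}. Princeton University Press, 1964.

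\bibitem{wang} Y.~Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv preprint, 2025.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:cycle}}
\label{app:cycle}

We first show that, when $k(S)=0$, all $i,i'\in I$ and $j,j'\in J$ satisfy
\begin{align}
\label{eq:square}
\min\{A_{ij},A_{i'j'}\}\ge\max\{A_{ij'},A_{i'j}\}\quad\Longrightarrow\quad A_{ij}=A_{i'j'}=A_{ij'}=A_{i'j}.
\end{align}
This is immediate if $i=i'$ or $j=j'$. Otherwise, the hypothesis gives $A_{ij}-A_{i'j}\ge0\ge A_{ij'}-A_{i'j'}$, so some mixture of the two columns makes the two rows equally good. In the same way, some mixture of the two rows makes the two columns equally good. The $2\times2$ subgame is therefore balanced, and its interaction rank must be zero. This means that $A_{ij}+A_{i'j'}=A_{ij'}+A_{i'j}$, which together with the hypothesis forces the four entries to be equal.

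By inserting loops, we can make any closed walk alternate between the players. It is then described by pairs $(i_s,j_s)$, indexed by the integers modulo some $N\ge1$, such that the numbers $l_s:=A_{i_sj_s}$ and $h_s:=A_{i_{s+1}j_s}$ satisfy
\begin{align}
\label{eq:alternating}
h_s\ge\max\{l_s,l_{s+1}\}\qquad\text{for all }s.
\end{align}
We prove by induction on $N$ that all the $l_s$ and $h_s$ are equal. This is clear for $N=1$.

For $N\ge2$, choose $s$ that maximizes $l_s$ and let $g=A_{i_{s+1}j_{s-1}}$. In the rows $i_s,i_{s+1}$ and the columns $j_{s-1},j_s$, one diagonal holds $h_{s-1}$ and $h_s$, and the other holds $l_s$ and $g$. Since $h_{s-1},h_s\ge l_s$, property \eqref{eq:square} shows that
\begin{align}
\label{eq:chord}
g\le l_s\quad\Longrightarrow\quad h_{s-1}=h_s=l_s=g.
\end{align}
In particular, $g<l_s$ is impossible, so $g\ge l_s\ge\max\{l_{s-1},l_{s+1}\}$. Therefore, deleting the pair $(i_s,j_s)$ leaves a sequence of length $N-1$ that satisfies \eqref{eq:alternating}, with $g$ in place of $h_{s-1}$.

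By induction, all the values of the shorter sequence equal $g$. Hence $g=l_{s-1}\le l_s$, and \eqref{eq:chord} shows that the three deleted values equal $g$ as well. \hfill$\square$

\section{Proof of Theorem~\ref{thm:convex}}
\label{app:convex}

We rescale $F$ so that $B=1/2$. By Proposition~\ref{prop:affine}(a), the values $\ell_t(s)$ and $\Phi_t$ then change by at most $1$ per round. If $K$ is a point there is nothing to prove. Otherwise, since the claimed bound increases with $d$, we may work in the affine hull of $K$ and assume $\vol K>0$.

Fix an integer $M\ge2$. To an interval of rounds $W$ we attach the convex body
\[
K_W:=\Big(1-\frac1M\Big)\conv\{s_t:t\in W\}+\frac1MK.
\]
It contains $\conv\{s_t:t\in W\}$, it is contained in $K$, and it grows with $W$. It also contains a translate of $K/M$, so
\begin{align}
\label{eq:volume}
\vol K_W\ge M^{-d}\vol K.
\end{align}
In the next two lemmas, $V$ is an interval that has been cut into at most $M$ consecutive \emph{windows}, each of length at most $\tau$. The first lemma says that two windows separated by a large gain have nearly disjoint bodies.

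\begin{lemma}
\label{lem:overlap}
Let $W=[a,b)$ and $W'=[a',b')$ be windows with $a\le a'$, and suppose that $E:=\Phi_{b'}-\Phi_a>0$. Then
\[
\vol(K_W\cap K_{W'})\le\frac{16d\tau}{E}\vol K_V.
\]
\end{lemma}

\begin{proof}
We may assume $E\ge4\tau$, as the bound is trivial otherwise. The affine function $f=\ell_{b'}-\ell_a$ satisfies $|f|\le M\tau$ on $K$. For $t\in W$ we have
\[
\ell_a(s_t)\ge\ell_t(s_t)-\tau=\Phi_t-\tau\ge\Phi_a-2\tau,
\]
and hence $f(s_t)\le E+2\tau$. In the same way, for $t\in W'$ we have $\ell_{b'}(s_t)\ge\Phi_{b'}-2\tau$, and hence $f(s_t)\ge E-2\tau$.

Mixing in a point of $K$ with weight $1/M$ changes $f$ by at most $2\tau$. Therefore, $K_W\cap K_{W'}$ lies in the slab $\{|f-E|\le4\tau\}$.

Let $\omega$ be the length of the interval $f(K_V)$. The body $K_V$ contains the average of $s_a,\ldots,s_{b'-1}$, at which $f\le0$ by Proposition~\ref{prop:affine}(b). It also contains $s_{a'}$, at which $f\ge E-2\tau\ge E/2$. Hence $\omega\ge E/2$.

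Any section of $K_V$ by a level set of $f$ is the common base of two cones in $K_V$, whose apexes are a minimizer and a maximizer of $f$. The formula for the volume of a cone shows that the density of $f$ under the uniform distribution on $K_V$ is at most $d/\omega$. The slab therefore occupies a fraction at most $8d\tau/\omega\le16d\tau/E$ of $K_V$.
\end{proof}

Call a window $W$ \emph{light} if $\vol K_W<M^{-1/4}\vol K_V$, and \emph{heavy} otherwise. The second lemma says that the heavy windows contribute little.

\begin{lemma}
\label{lem:light}
With $\eta:=32d\log(eM)/\sqrt M$, we have
\[
\gain(V)_+\le\eta M\tau+\sum_{W\text{ light}}\gain(W)_+.
\]
\end{lemma}

\begin{proof}
Write $V=[a_0,b_0)$ and assume that its gain is positive. For each level $\lambda\in[\Phi_{a_0},\Phi_{b_0})$, let $W(\lambda)=[a,b)$ be the first window with $\Phi_b>\lambda$. Then $\Phi_a\le\lambda$, so the levels assigned to a window $W$ have Lebesgue measure at most $\gain(W)_+$. It remains to bound the measure $|\Lambda|$ of the set $\Lambda$ of levels assigned to heavy windows.

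If $\lambda<\lambda'$, then $W(\lambda)$ does not come after $W(\lambda')$, and Lemma~\ref{lem:overlap} applies to these two windows with $E\ge\lambda'-\lambda$. Let $s$ be uniformly distributed on $K_V$, and let $Y$ be the measure of $\{\lambda\in\Lambda:s\in K_{W(\lambda)}\}$. The definition of a heavy window gives $\EE Y\ge M^{-1/4}|\Lambda|$. Any two levels differ by at most $M\tau$, so
\begin{align*}
\EE Y^2&=\int_\Lambda\int_\Lambda\frac{\vol(K_{W(\lambda)}\cap K_{W(\lambda')})}{\vol K_V}\,d\lambda\,d\lambda'\\
&\le2|\Lambda|\int_0^{M\tau}\min\Big\{1,\frac{16d\tau}{x}\Big\}\,dx\le32d\tau\log(eM)\,|\Lambda|.
\end{align*}
From $(\EE Y)^2\le\EE Y^2$ we obtain $|\Lambda|\le32d\tau\sqrt M\log(eM)=\eta M\tau$.
\end{proof}

Now fix $t\ge1$ and take $M=\lfloor t^{1/(4d)}\rfloor$. If $M=1$, then $t^{-1/(9d)}\ge1/2$, and the theorem follows from $\Phi_t\le t$. Assume that $M\ge2$.

For $h=0,\ldots,4d$, cut $[0,t)$ at the multiples of $M^h$ and call the pieces intervals of height $h$. There are at most $2t/M^h$ of them. An interval of height $h\ge1$ is the union of at most $M$ intervals of height $h-1$, which we take as its windows, with $\tau=M^{h-1}$.

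We apply Lemma~\ref{lem:light} to each interval of height $4d$, then to its light windows, then to their light windows, and so on. No interval of height zero is reached in this way. Indeed, its body would have volume strictly less than $(M^{-1/4})^{4d}\vol K$, contradicting \eqref{eq:volume}. Since $\Phi_0=0$, we find
\[
\Phi_t\le\sum_{h=1}^{4d}\frac{2t}{M^h}\cdot\eta M^h=256\,d^2\,t\,\frac{\log(eM)}{\sqrt M}.
\]
Finally, $\log(eM)/\sqrt M\le c_2M^{-4/9}$ and $M\ge t^{1/(4d)}/2$. Hence $\gap(z_t)=\Phi_t/t\le512\,c_2\,d^2t^{-1/(9d)}$. Undoing the rescaling of $F$ completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:quantum}}
\label{app:quantum}

Write $s_t=(\rho_t,\sigma_t)$. Since the payoff is bilinear,
\[
\ell_t(\rho,\sigma)=\sum_{a<t}\big(f(\rho,\sigma_a)-f(\rho_a,\sigma)\big)=\tr(X_t\rho)+\tr(Y_t\sigma)
\]
for Hermitian matrices $X_t$ and $Y_t$ that represent the two sums. Their increments have operator norm at most $1$, because $|f|\le1$. Hence, $\Phi_t=\lambda_{\max}(X_t)+\lambda_{\max}(Y_t)$ changes by at most $2$ per round.

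Let $N=m+n$. We identify a profile $s=(\rho,\sigma)$ with the block diagonal matrix $\rho\oplus\sigma$, which has trace $2$. The role of the deficits is played by the $N\times N$ matrix
\[
P_t:=\big(\lambda_{\max}(X_t)I_m-X_t\big)\oplus\big(\lambda_{\max}(Y_t)I_n-Y_t\big)\succeq0.
\]
It satisfies
\[
\Phi_t-\ell_t(s)=\tr(P_ts),\qquad P_ts_t=0,\qquad\|P_{t+1}-P_t\|\le2.
\]
We denote its eigenvalues by $0=\mu_1(t)=\mu_2(t)\le\cdots\le\mu_N(t)$, and we set $\mu_{N+1}(t)=\infty$.

The eigenvectors of $P_t$ rotate over time, so no subspace can be discarded exactly. The next lemma shows that a gap in the spectrum is an adequate substitute.

\begin{lemma}
\label{lem:spectral}
Let $0\le b-a\le T$ and $0\le\alpha<\beta$. If $P_b$ has no eigenvalue in $(\alpha,\beta)$, then
\[
\Phi_b-\Phi_a\le2\alpha+8T^2/\beta.
\]
\end{lemma}

\begin{proof}
We may assume $a<b$. The hypothesis gives $P_b\preceq\alpha I_N+P_b^2/\beta$. For $t\in[a,b)$ we have $P_ts_t=s_tP_t=0$, and therefore
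\[
\tr(P_b^2s_t)=\tr\big((P_b-P_t)\,s_t\,(P_b-P_t)\big)\le2(2T)^2.
\]
Hence, the average $\bar s$ of $s_a,\ldots,s_{b-1}$ satisfies $\tr(P_b\bar s)\le2\alpha+8T^2/\beta$. Proposition~\ref{prop:affine}(b) gives
\[
\Phi_b-\tr(P_b\bar s)=\ell_b(\bar s)\le\ell_a(\bar s)\le\Phi_a.\qedhere
\]
\end{proof}

Fix an integer $M\ge4$ and let $T_j=M^{2(j-2)}$. We prove by induction on $j=2,\ldots,N$ that
\begin{align}
\label{eq:ladder}
0\le b-a\le T_j\ \text{ and }\ \mu_{j+1}(a)>MT_j\qquad\Longrightarrow\qquad\Phi_b-\Phi_a\le20(j-1)\frac{T_j}{M}.
\end{align}
Under the hypothesis of \eqref{eq:ladder}, Weyl's inequality gives
\begin{align}
\label{eq:weyl}
\mu_{j+1}(t)\ge MT_j-2T_j\ge MT_j/2\qquad\text{for all }a\le t\le b.
\end{align}
For $j=2$, Lemma~\ref{lem:spectral} with $\alpha=0$ and $\beta=MT_2/2$ bounds the gain by $16T_2/M$, as required.

For $j\ge3$, cut $[a,b)$ into at most $M^2$ windows of length at most $T_{j-1}$. Call a window \emph{bunched} if its starting time $a'$ satisfies $\mu_j(a')\le MT_{j-1}=T_j/M$.

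Suppose that there is a bunched window, and let $a'$ be the starting time of the last one. By \eqref{eq:weyl}, the matrix $P_{a'}$ has no eigenvalue in $(T_j/M,\,MT_j/2)$. Lemma~\ref{lem:spectral} gives $\Phi_{a'}-\Phi_a\le18T_j/M$. The window itself gains at most $2T_{j-1}\le2T_j/M$. Thus, the gain up to the end of the last bunched window is at most $20T_j/M$.

The later windows, or all the windows if none is bunched, satisfy the hypothesis of \eqref{eq:ladder} for $j-1$. Together they gain at most $M^2\cdot20(j-2)T_{j-1}/M=20(j-2)T_j/M$. Adding the two bounds proves \eqref{eq:ladder}.

For $j=N$ the condition on the eigenvalues in \eqref{eq:ladder} always holds. Given $t\ge1$, let $x=t^{1/(2(N-2))}$. If $x<4$, then $\gap(z_t)\le2\le50N/x$. Otherwise, take $M=\lfloor x\rfloor\ge4x/5$. Then $T_N\le t$, so we can cut $[0,t)$ into at most $2t/T_N$ intervals of length at most $T_N$. Applying \eqref{eq:ladder} to each of them gives
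\[
\gap(z_t)=\frac{\Phi_t}{t}\le\frac{40N}{M}\le\frac{50N}{x},
\]
which is the claimed bound. \hfill$\square$

\end{document}
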